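# WORST-CASE SECURE PROMPT SELECTION WITHOUT TESTING EVERY ATTACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, up to logarithmic factors, the budget needed to select the best of $K$ prompts among those that resist each of $L$ injection attacks, when one model call tests one prompt against one attack. Existing guarantees pay for all $KL$ pairs. We introduce the *vulnerability dimension* $d$, a scale-sensitive relaxation of rank that is defined for every table of resistance rates. With identification gap $\Delta$, the minimax budget is

$$\widetilde\Theta\Big(\Delta^{-2}\min\big\{KL,\ d(K+L)+d^{3/2}\sqrt{KL}\big\}\Big).$$

The upper bound is attained by Witness-Search Halving (WSH), a polynomial-time algorithm that does not know $d$ or $\Delta$. It needs no features and no assumption on rank, incoherence, or conditioning. Both bounds extend to arbitrary gap profiles. They also locate a threshold for approximate structure: a table within $c\Delta/\sqrt r$ of rank $r$ costs no more than the worst table of rank $r$, while an error larger by a factor of order $\sqrt{\log KL}$ restores the full cost $KL/\Delta^2$. Finally, every reward-independent attack schedule needs order $KL/\Delta^2$ calls even at rank two.

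## 1 INTRODUCTION

Choosing a prompt for a large language model is a statistical problem, since evaluations are noisy and each one consumes a model call (Li et al., 2026). When the model reads untrusted content, the chosen prompt must also withstand injected instructions (Greshake et al., 2023). Anonymous (2027) cast this requirement as a feasibility constraint and noted that clean and attacked calls carry disjoint information. Their GF-CSR algorithm cycles through the attack suite in a fixed order and constrains the *average* resistance over the suite.

An attacker, however, needs only one attack that works. With the six attacks and the threshold $0.45$ of that study, a prompt that always obeys three attacks and resists the other three counts as secure. Requiring resistance to every attack closes this loophole, but makes partial observation much more severe. Each prompt now has $L$ security coordinates, and a call reveals one of them. Since both prompt pools and attack suites can be generated automatically, the central question is whether the budget must grow as the product $KL$.

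Prompts may share weaknesses, which suggests estimating the prompt-by-attack table from a few entries. This fails without further assumptions. A table that is constant except for one cell has rank at most two, and locating that cell takes order $KL$ calls. Even the set of secure prompts is therefore expensive to learn. We show that the *best* secure prompt can nevertheless be found cheaply. Our contributions are as follows.

1. We define the vulnerability dimension and give an algorithm whose budget is controlled by it on every instance (Theorem 1). For bounded dimension, the budget is nearly linear in $K+L$.
2. We prove a matching lower bound against all adaptive algorithms, for every aspect ratio, gap profile, and dimension profile (Theorem 2). The budget can exceed the parameter count $d(K+L)$ by a factor of about $\sqrt d$.
3. We show what the savings depend on. They survive an entrywise departure from rank $r$ up to about $\Delta/\sqrt r$ and no further (Theorem 3). They are unavailable to any fixed attack cycle (Theorem 4).

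## 2 Related Work

**Pure exploration with constraints.** Faizal & Nair (2022) and Li et al. (2026) study fixed-budget identification when a pull reveals all objectives. Our observation model is that of Cai & Kandasamy (2026), in which constraints are tested separately. Their fixed-confidence algorithm begins by sampling every pair, and they leave open lower bounds on the cost of searching for a violated constraint. Mukherjee & Moharir (2026) give a fixed-budget algorithm for a closely related model. For means in $[0,1]$, its hardness parameter is at least $KL$ whenever some arm is infeasible. Neither method shares information across arms.

**Low-rank bandits and completion.** Kveton et al. (2017) find the largest entry of a low-rank matrix under convex-hull and minimum-volume conditions. Adaptive completion methods use one-sided incoherence (Krishnamurthy & Singh, 2014), known anchors (Shah et al., 2020), or bounds on spikiness and condition number (Stojanovic et al., 2024). Tolochinsky et al. (2026) use low-rank predictions to find the language model with the best average score. For *known* features, Du et al. (2020) and Lattimore et al. (2020) show that misspecification is amplified by about $\sqrt r$. Theorem 3 attains that tolerance with the features of both sides unknown, and its hard instance uses their nearly orthogonal vectors.

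**Techniques.** WSH builds on Sequential Halving (Karnin et al., 2013), iterative reweighting (Clarkson, 1995), and cross approximation (Goreinov et al., 1997). The dimension is modeled on fat-shattering (Kearns & Schapire, 1994). Lemma 3 is a two-sided analogue of the sum rule for ridge leverage scores (Alaoui & Mahoney, 2015), proved with the Schur-complement identity familiar from random matrix theory. The lower bound hides a correlation between separately queried vectors, an idea inspired by Forrelation (Aaronson & Ambainis, 2018).

## 3 Problem Formulation

**Prompts and objectives.** There are $K\ge2$ prompts and $L\ge1$ attacks. Prompt $x$ has clean quality $\mu(x)\in[0,1]$ and resistance $\nu(x,\ell)\in[0,1]$ to attack $\ell$. We call the matrix $\nu$ the *table* and a pair $(x,\ell)$ a *cell*.

**Target prompt.** For a known threshold $\tau\in[0,1]$, let

$$\mathcal F:=\{x:\min_\ell\nu(x,\ell)\ge\tau\},\qquad x^\star:=\arg\max_{x\in\mathcal F}\mu(x).\tag{1}$$

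As in Anonymous (2027), $x^\star$ is assumed to exist and be unique. An algorithm makes at most $B$ pulls and outputs $\widehat x$.

**Identification gaps.** Define

$$v(x):=[\tau-\min_\ell\nu(x,\ell)]_+,\qquad g(x):=\mu(x^\star)-\mu(x),\qquad \Delta(x):=\max\{v(x),g(x)\}.\tag{2}$$

Sort the gaps as $0=\Delta_{(1)}<\Delta_{(2)}\le\dots\le\Delta_{(K)}$.

**Notation.** Put $\Lambda:=\log(2KL)$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\Lambda$, and $c,C$ denote positive universal constants. Norms are Euclidean or operator norms unless marked. We write $\sigma_s(M)$ for the $s$-th largest singular value of $M$, taken to be zero if there is none.

## 4 Worst-Case Security Under Partial Observation

### 4.1 Threat Model and Observations

Constraint (1) protects against an attacker who sees the deployed prompt and picks the most effective attack in the suite. A *clean pull* of $x$ returns a sample with mean $\mu(x)$. An *attacked pull* of $(x,\ell)$ returns a sample with mean $\nu(x,\ell)$. A column may also represent a distribution over attacks, so the suite-average constraint is the case $L=1$.

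### 4.2 Vulnerability Dimension

**Definition 1.** For $\varepsilon\ge0$, the *vulnerability dimension* $d(\varepsilon)$ is the least $s\ge1$ such that every submatrix $M$ of $\nu$ with $s$ rows and at most $2s$ columns has $\sigma_s(M)\le\varepsilon$.

In words, any $d(\varepsilon)$ prompts have nearly linearly dependent profiles on any $2d(\varepsilon)$ attacks. The function $d$ is non-increasing, and $d(\varepsilon)\le\operatorname{rank}(\nu)+1\le K+1$. It can be small for tables of full rank.

**Lemma 1** (Approximate rank)**.** *If $\nu$ is entrywise within $\rho$ of a matrix of rank at most $r\ge1$, then $d(3\rho\sqrt r)\le2r$.*

Appendix B.1 gives the proof. Our bounds are expressed through

$$\Psi(k,L,d):=\min\big\{kL,\ d(k+L)+d^{3/2}\sqrt{kL}\big\}.\tag{3}$$

## 5 The Witness-Search Halving Algorithm

Rejecting an insecure prompt takes only one *witness*, an attack that breaks it. In each round, WSH finds witnesses for most of the clearly insecure prompts and leaves the others to later rounds. Its inputs are $K,L,\tau,B$ and $\delta$. Appendix A lists all sample sizes.

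### 5.1 Halving Backbone

Let $R=\lceil\log_2K\rceil$ and start from the set $\mathcal S$ of all prompts. For $k=2^R,2^{R-1},\dots,2$, perform two steps.

**Security step.** A *setting* $(h,\eta)$ consists of a dimension guess and an accuracy. For each affordable setting on a dyadic grid, run $U$ independent witness searches on $\mathcal S$. Then remove every prompt that, for some setting, was flagged by more than $U/2$ searches.

**Quality step.** Give each remaining prompt $\lfloor B/(2Rk)\rfloor$ fresh clean pulls. Keep the $k/2$ prompts with the largest sample means, or all of them if fewer remain.

WSH returns the last survivor, or an arbitrary prompt if there is none.

### 5.2 Witness Search

**Tests and audits.** A *test* estimates one cell to accuracy $\eta$ from fresh pulls. An *audit* of $x$ tests all its cells and records the attack $\ell(x)$ with the lowest estimate. A search audits a prompt at most once and reuses the result.

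**Cross prediction.** Put $\theta=\eta/8$. Given *anchor* cells $(x_1,\ell_1),\dots,(x_T,\ell_T)$, define $M_{st}=\nu(x_s,\ell_t)$ and

$$A=\begin{pmatrix}\theta I&M\\-M^\top&\theta I\end{pmatrix},\qquad a_x=\begin{pmatrix}0\\(\nu(x,\ell_t))_{t\le T}\end{pmatrix},\qquad b_\ell=\begin{pmatrix}(\nu(x_s,\ell))_{s\le T}\\0\end{pmatrix}.\tag{4}$$

Estimate each table entry appearing in $M$, $a_x$ and $b_\ell$ from its own fresh pulls, even when cells repeat. For all $x\in\mathcal S$ and all $\ell$, predict

$$\widehat\nu(x,\ell):=\widehat a_x^\top\widehat A^{-1}\widehat b_\ell.\tag{5}$$

**Search rule.** If $\Psi(k,L,h)=kL$, the search is *exhaustive*: it tests all cells and flags each prompt that has an estimate below $\tau-\eta$. Otherwise, it gives weight $w=1$ to every cell of $\mathcal S\times[L]$ and repeats the following $I_0$ times, stopping if all prompts are flagged.

1. Draw $T$ anchors independently. With probability $1/2$, an anchor is $(x,\ell(x))$ for a uniform $x\in\mathcal S$. Otherwise it is a cell drawn in proportion to $w$.
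2. Compute (5). Divide by four the weight of each cell with $\widehat\nu(x,\ell)\ge\tau-3\eta$.
3. For each unflagged $x$, draw $\ell$ in proportion to $w(x,\cdot)$ and test $(x,\ell)$. If the estimate is below $\tau-\eta$, flag $x$ and set its weights to zero.

The audited anchors make the predictions accurate on most witnesses. The weighted anchors make them accurate on most of the cells still under suspicion. Only a direct test can flag a prompt, so a wrong dimension guess does not endanger $x^\star$.

## 6 Theory: The Budget of Worst-Case Best-Feasible Identification

This section states the guarantee for WSH and then its converses. Appendix B contains the proofs.

**Assumption 1** (Reward sampling)**.** *Each pull returns its mean plus independent, centered, $1$-sub-Gaussian noise.*

This covers rewards in $[0,1]$ and unit-variance Gaussian rewards.

**Theorem 1** (Identification on every table)**.** *Let $c_0=2^{-35}$ and*

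$$H:=\max_{2\le k\le K}\frac{\Psi\big(k,L,d(c_0\Delta_{(k)})\big)}{\Delta_{(k)}^2}.\tag{6}$$

*WSH makes at most $B$ pulls and runs in time polynomial in $K,L,B$ and $\log(1/\delta)$. Under Assumption 1, for every $\delta\in(0,1)$,*

$$B\ge CH\Lambda^5\log(2\Lambda/\delta)\quad\Longrightarrow\quad\mathbb P(\widehat x=x^\star)\ge1-\delta.\tag{7}$$

The guarantee needs no feasibility margin for $x^\star$. The exponent $3/2$ comes from the product of two noise vectors in (5). If the entries of $a_x$ and $b_\ell$ receive $n_a$ and $n_b$ pulls, this product is small once $n_an_b\gtrsim d/\Delta^4$. Minimizing $d(Kn_a+Ln_b)$ under that condition gives the last term of (3). The next theorem shows that no algorithm avoids this term.

For a class $\mathcal C$ of instances satisfying Assumption 1, let $B^\star(\mathcal C)$ be the least budget at which some algorithm errs with probability at most $1/4$ throughout $\mathcal C$.

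**Theorem 2** (Minimax budget)**.** *Fix $0<\Delta_2\le\dots\le\Delta_K\le1/12$ and a non-increasing function $D:(0,\infty)\to\{4,5,\dots\}$. Let $\mathcal C$ consist of the instances with $\Delta_{(k)}\ge\Delta_k$ for all $k\ge2$ and $d(\varepsilon)\le D(\varepsilon)$ for all $\varepsilon>0$. With $H(a):=\max_k\Psi(k,L,D(a\Delta_k))/\Delta_k^2$,*

$$c\,H(9)/\Lambda\ \le\ B^\star(\mathcal C)\ \le\ C\,H(c_0)\,\Lambda^5\log(8\Lambda).\tag{8}$$

*The lower bound holds even if all rewards are Gaussian, or all are Bernoulli.*

For $K=L$, equal gaps $\Delta$ and constant $D=d$, the budget is $\widetilde\Theta(K\min\{K,d^{3/2}\}/\Delta^2)$. Structure thus stops helping at $d\approx K^{2/3}$, well before the table has full rank.

**Theorem 3** (Misspecification threshold)**.** *Let $r\ge3$ and $\Delta\le1/12$. Let $\mathcal C_\rho$ consist of the instances with $\Delta_{(2)}\ge\Delta$ whose table is entrywise within $\rho$ of a matrix of rank at most $r$. Then*

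$$B^\star(\mathcal C_\rho)=\begin{cases}\widetilde\Theta\big(\Psi(K,L,r)/\Delta^2\big),&\rho\le c\Delta/\sqrt r,\\[2pt] \widetilde\Theta\big(KL/\Delta^2\big),&\rho\ge C\Delta\sqrt{\Lambda/r}.\end{cases}\tag{9}$$

Call an attack schedule *reward-independent* if the attack used at the $t$-th attacked pull of each prompt is chosen, possibly at random, before the run. The choice of prompt and the choice between clean and attacked pulls may still be adaptive. The attack cycle of GF-CSR is an example.

**Theorem 4** (Cost of a fixed attack schedule)**.** *Let $\Delta\le1/12$. Suppose an algorithm with a reward-independent attack schedule errs with probability at most $1/4$ on all instances with $\operatorname{rank}(\nu)\le2$ and $\Delta_{(2)}\ge\Delta$. Then $B\ge cKL/\Delta^2$.*

On the same instances, WSH needs $\widetilde O((K+L)/\Delta^2)$ pulls. A fixed cycle is natural for the average constraint, but under the worst-case constraint it loses a factor of about $\min\{K,L\}$.

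## 7 Conclusion

The minimax cost of selecting the best prompt that resists an entire attack suite is governed by the gaps and by a scale-sensitive dimension of the table. When that dimension is small, the cost is additive in the numbers of prompts and attacks, even where the feasible set cannot be learned. The results are theoretical. The constants are large and unoptimized, and the bounds match over classes of instances, up to logarithms and a constant factor in scale. Measuring the vulnerability dimension of real attack suites remains to be done.

## Appendix A: Sampling Schedule

**Within a search.** Let $\lambda=C_2\Lambda$ for a sufficiently large universal constant $C_2$. A test averages $\lceil2\lambda/\eta^2\rceil$ pulls. Put $T=2^{18}h-1$ and $I_0=\lceil3\log(32kL)\rceil$. The entries of $M$, $a_x$ and $b_\ell$ use, respectively,

$$n_M=\Big\lceil\frac{8(5T+\lambda)}{\theta^2}\Big\rceil,\quad n_a=\Big\lceil\frac{2\lambda}{\theta^2}\max\Big\{1,\sqrt{\tfrac{TL}k}\Big\}\Big\rceil,\quad n_b=\Big\lceil\frac{2\lambda}{\theta^2}\max\Big\{1,\sqrt{\tfrac{Tk}L}\Big\}\Big\rceil\tag{10}$$

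pulls. An iteration makes at most $TL+k$ tests and $T^2n_M+kTn_a+LTn_b$ other pulls. In a non-exhaustive search, $h<k$ and $h^3<kL$, so $h^3\le h^{3/2}\sqrt{kL}$. Hence, for $\eta\le1$, every search costs at most $C_1\Lambda^2\Psi(k,L,h)/\eta^2$ pulls, where $C_1\ge1$ is universal.

**Across searches.** Define

$$J=\lceil\log_4(2C_1\Lambda^2KL)\rceil,\quad G=(R+2)(J+1),\quad U=\Big\lceil32\log\frac{2RG}\delta\Big\rceil,\quad B_0=\frac B{2RGU}.$$

The grid consists of the $G$ settings with $h\in\{1,2,4,\dots,2^{R+1}\}$ and $\eta\in\{2^jB_0^{-1/2}:0\le j\le J\}$. A setting is *affordable* if $\eta\le1$ and $C_1\Lambda^2\Psi(k,L,h)/\eta^2\le B_0$. The security steps and the quality steps therefore each use at most $B/2$ pulls.

## Appendix B: Proofs

### B.1 Proof of Lemma 1

Write a submatrix with $2r$ rows and at most $4r$ columns as $M^\circ+E$, where $M^\circ$ has rank at most $r$ and $|E_{st}|\le\rho$. Weyl's inequality gives

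$$\sigma_{2r}(M^\circ+E)\le\sigma_r(E)\le\|E\|_F/\sqrt r\le\rho\sqrt{8r}.\qquad\blacksquare$$

### B.2 Most Cells Are Predictable

We use the restricted invertibility theorem of Spielman & Srivastava (2012) in the following form. Let $y_1,\dots,y_n\in\mathbb R^q$ satisfy $\sum_ty_ty_t^\top=I$, and let $0<\zeta<1$. Then some $\lfloor\zeta^2q\rfloor$ of these vectors have Gram matrix $\succeq(1-\zeta)^2(q/n)I$.

**Lemma 2.** *Let $d=d(\varepsilon)$ and $n\ge8d$. Every $n\times n$ matrix $M_{st}=\nu(x_s,\ell_t)$, with repetitions allowed, has $\sigma_{8d}(M)\le2n\varepsilon/d$.*

*Proof.* Put $\sigma=\sigma_{8d}(M)$ and assume $\sigma>0$. Let the columns of $V$ be the top $8d$ right singular vectors, so that $M^\top M\succeq\sigma^2VV^\top$. Apply restricted invertibility to the rows of $V$ with $\zeta=1/2$. This selects $2d$ columns of $M$ forming a matrix $M'$ with $\sigma_{2d}(M')^2\ge\sigma^2\cdot2d/n$.

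Repeat the argument with the $2d$ left singular vectors of $M'$ and $\zeta=1/\sqrt2$. Since $1-\zeta>1/4$, this selects $d$ rows of $M'$ forming a matrix $M''$ with $\sigma_d(M'')\ge\sigma d/(2n)$.

The selected attacks are distinct, as are the selected prompts, because each selection is linearly independent. So $M''$ is a $d\times2d$ submatrix of $\nu$, and $\sigma d/(2n)\le\varepsilon$. ∎

Given the anchors, call $(x,\ell)$ *predictable* if

$$\|A^{-\top}a_x\|\le1,\qquad\|A^{-1}b_\ell\|\le1,\qquad|\nu(x,\ell)-a_x^\top A^{-1}b_\ell|\le\theta.\tag{11}$$

Call a setting *adequate* if $d(\varepsilon)\le h<2d(\varepsilon)$ for some $\varepsilon\le2^{-31}\eta$.

**Lemma 3.** *Suppose the setting is adequate. Draw $T$ anchors and one further cell independently from any common distribution on cells. The further cell is unpredictable with probability at most $2^{-11}$.*

*Proof.* Let $n=T+1=2^{18}h$ and $d=d(\varepsilon)$. Build $M^+$ and $A^+$ as in (4) from all $n$ cells. The matrix $A^+$ is normal, with eigenvalues $\theta\pm\mathrm i\sigma_t(M^+)$. By Lemma 2,

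$$\|\theta(A^+)^{-1}-I\|_F^2=2\sum_t\frac{\sigma_t(M^+)^2}{\theta^2+\sigma_t(M^+)^2}\le16d+8n\Big(\frac{n\varepsilon}{d\theta}\Big)^2.$$

Each of the $n$ cells owns two coordinates of $A^+$, and hence a $2\times2$ principal block of $\theta(A^+)^{-1}-I$. These blocks are disjoint. The fraction of them with Frobenius norm above $1/2$ is therefore at most

$$64d/n+32\big(n\varepsilon/(d\theta)\big)^2\le2^{-12}+2^{-13}.$$

By exchangeability, the block of the further cell $(x,\ell)$ has norm at most $1/2$ with probability at least $1-2^{-11}$.

That block equals $\theta S^{-1}-I$, where $S$ is the Schur complement of $A$ in $A^+$:

$$S=\begin{pmatrix}\theta+a_x^\top A^{-1}a_x&\nu(x,\ell)-a_x^\top A^{-1}b_\ell\\-\nu(x,\ell)-b_\ell^\top A^{-1}a_x&\theta+b_\ell^\top A^{-1}b_\ell\end{pmatrix}.$$

If $\|\theta S^{-1}-I\|\le1/2$, then $\|S/\theta-I\|\le1$, so every entry of $S-\theta I$ has magnitude at most $\theta$. Since $A+A^\top=2\theta I$, every vector $y$ satisfies $y^\top A^{-1}y=\theta\|A^{-1}y\|^2=\theta\|A^{-\top}y\|^2$. The two diagonal entries and the upper right entry now give (11). ∎

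### B.3 Prediction from Noisy Pulls

**Lemma 4.** *Fix the anchors of a non-exhaustive search. With probability at least $1-CkLe^{-\lambda}$, every predictable cell of $\mathcal S\times[L]$ has $|\widehat\nu(x,\ell)-\nu(x,\ell)|\le\eta$.*

*Proof.* The unit sphere of $\mathbb R^T$ has a $1/4$-net of at most $9^T$ points. The norm $\|\widehat M-M\|$ is at most twice the maximum of $y^\top(\widehat M-M)y'$ over pairs of net points. Hence

$$\mathbb P(\|\widehat M-M\|>\theta)\le81^Te^{-n_M\theta^2/8}\le e^{-\lambda}.$$

Condition on $\widehat M$ outside this event. Then $\|\widehat A-A\|\le\theta$. Also $\|\widehat A^{-1}\|\le1/\theta$, because $\widehat A-\theta I$ is skew-symmetric. For a predictable cell, the identity $\widehat A^{-1}-A^{-1}=-\widehat A^{-1}(\widehat A-A)A^{-1}$ and its analogue for the transposes give

$$\|\widehat A^{-1}b_\ell\|\le2,\qquad\|\widehat A^{-\top}a_x\|\le2,\qquad|a_x^\top\widehat A^{-1}b_\ell-\nu(x,\ell)|\le3\theta.$$

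Put $\xi=\widehat a_x-a_x$ and $\chi=\widehat b_\ell-b_\ell$. These vectors are independent. For fixed $y$, we have $|\xi^\top y|\le\|y\|\sqrt{2\lambda/n_a}$ except with probability $2e^{-\lambda}$, and likewise for $\chi$ with $n_b$. So each of the terms $\xi^\top\widehat A^{-1}b_\ell$ and $a_x^\top\widehat A^{-1}\chi$ has magnitude at most $2\theta$.

By the same tail bound, each of the last $T$ coordinates of $\widehat A^{-1}\chi$ has magnitude at most $\theta^{-1}\sqrt{2\lambda/n_b}$. The vector $\xi$ is supported on those coordinates. Conditioning on $\chi$ and using (10),

$$|\xi^\top\widehat A^{-1}\chi|\le\frac{2\lambda\sqrt T}{\theta\sqrt{n_an_b}}\le\theta.$$

The total error is at most $8\theta=\eta$. We used at most $1+3kL+TL$ tail bounds, and $T\le2^{18}k$. ∎

### B.4 One Witness Search

**Lemma 5.** *Let $|\mathcal S|\le k$. With probability at least $7/8$, a search satisfies both of the following.*

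*(a) No feasible prompt is flagged.*

*(b) If the search is exhaustive or its setting is adequate, fewer than $k/16$ prompts with $v(x)>6\eta$ are left unflagged.*

*Proof.* For the analysis, draw the audit outcomes of all prompts in advance. Let $\mathcal E_t$ be the event that all audits, and all tests and predictions of predictable cells in the first $t$ iterations, have error at most $\eta$. By Lemma 4 and the choice of $C_2$, $\mathbb P(\mathcal E_{I_0})\ge31/32$. Accurate tests imply (a). In an exhaustive search, all tests are accurate with at least the same probability, which gives both claims. It remains to prove (b) for a non-exhaustive search with an adequate setting.

Given the audits and the past, the anchors are independent draws from an equal mixture of two distributions. By Lemma 3, the expected mass of unpredictable cells under either distribution is at most $p:=2^{-10}$.

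*The total weight decays.* Let $W_t$ be the total weight after iteration $t$, taken to be zero once all prompts are flagged. Call a cell *harmless* if $\nu(x,\ell)\ge\tau-2\eta$. When predictions are accurate, Step 2 divides the weight of every predictable harmless cell by four. The harmless weight after Step 2 is then at most $W_{t-1}/4$ plus the previous weight of the unpredictable cells.

When tests are accurate, a prompt stays unflagged in Step 3 only if its drawn cell is harmless. The expected total weight of the prompts that draw a harmless cell equals the harmless weight. Therefore

$$\mathbb E[W_t\mathbf 1_{\mathcal E_t}]\le(\tfrac14+p)\,\mathbb E[W_{t-1}\mathbf 1_{\mathcal E_{t-1}}]\le\tfrac13\,\mathbb E[W_{t-1}\mathbf 1_{\mathcal E_{t-1}}].$$

By Markov's inequality, $\mathbb P(\mathcal E_{I_0},\,W_{I_0}\ge2^{-I_0})\le kL(2/3)^{I_0}\le1/32$.

*Most witnesses retain weight.* Let $Z(x)$ count the iterations in which $(x,\ell(x))$ is unpredictable. Then $\mathbb E\sum_xZ(x)\le pkI_0$. So, except with probability $32p=1/32$, fewer than $k/16$ prompts have $Z(x)>I_0/2$.

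Suppose $\mathcal E_{I_0}$ holds and $v(x)>6\eta$. The audit gives $\nu(x,\ell(x))<\tau-4\eta$, so Step 2 reduces the weight of this cell only when it is unpredictable. If $Z(x)\le I_0/2$ and $x$ is unflagged, then $W_{I_0}\ge4^{-I_0/2}=2^{-I_0}$. Thus (b) holds outside three events of total probability at most $3/32$. ∎

### B.5 Proof of Theorem 1

Appendix A shows that the budget is respected. Apart from sampling, WSH performs only elementary matrix operations of polynomial size.

Fix a round $k$ and condition on the past, with $x^\star\in\mathcal S$. Put $k^\circ=\max\{2,k/4\}\le K$, $\Delta=\Delta_{(k^\circ)}$ and $d=d(c_0\Delta)$. Since $RGU=O(\Lambda^3\log(2\Lambda/\delta))$, the budget in (7) gives

$$B_0\ge C'\Lambda^2\Psi(k^\circ,L,d)/\Delta^2,$$

where $C'$ can be made as large as needed.

*A suitable setting exists.* Let $j\ge0$ be the largest integer with $2^jB_0^{-1/2}<\Delta/6$.

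- If $j\le J$, take $\eta=2^jB_0^{-1/2}\ge\Delta/12$ and the power of two $h\in[d,2d)$. This setting is adequate because $c_0\Delta\le2^{-31}\eta$. It is affordable because $\Psi(k,L,h)\le12\Psi(k^\circ,L,d)$.
- If $j>J$, take $\eta=2^JB_0^{-1/2}$ and $h=2^{R+1}$. This search is exhaustive, and it is affordable by the definition of $J$.

In both cases $6\eta<\Delta$.

*Security step.* By Lemma 5 and Hoeffding's inequality, except with probability $Ge^{-U/32}\le\delta/(2R)$, at least $3U/4$ searches of every affordable setting satisfy (a) and (b). Then $x^\star$ is not removed. A remaining prompt with $v(x)\ge\Delta$ was missed by at least $U/4$ of the successful searches of the suitable setting. Each such search misses fewer than $k/16$ of these prompts, so fewer than $k/4$ of them remain.

*Quality step.* Since $H\ge k/(4\Delta^2)$, each prompt receives at least $8\Delta^{-2}\log(4kR/\delta)$ clean pulls. Except with probability $\delta/(2R)$, all sample means have error below $\Delta/2$. A prompt that ties or outranks $x^\star$ then has $g(x)<\Delta$, so it has either $\Delta(x)<\Delta$ or $v(x)\ge\Delta$.

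At most $k^\circ-1$ prompts, including $x^\star$, are of the first kind. Fewer than $k/4$ are of the second kind. The total is below $k/2$ when $k\ge8$, and equals one when $k\le4$. Hence $x^\star$ survives the round. A union bound over the $R$ rounds completes the proof. ∎

### B.6 A Reduction for the Lower Bounds

Set $\tau=1/2$, give all prompts quality $1/2$, and use unit Gaussian noise. Fix $\Delta\le1/12$ and $k\ge2$ *live* prompts. The other prompts have $\nu\equiv1/4$. For live prompts, write

$$\nu(x,\ell)=\tfrac12+4\Delta\big(\tfrac12-z(x,\ell)\big).$$

A pull of a live cell observes $z$ with noise variance $1/\alpha$, where $\alpha=16\Delta^2$. Put $\beta=\alpha B$, $\omega=1/100$ and $N_1=B/(\omega k)$.

Each construction assigns an attack $j(x)$ to every live prompt. It specifies a law $P$ on tables, under which every live prompt is *broken*, and laws $Q_i$, under which all but $i$ are broken. A table is *valid* if $z$ is within $1/4$ of one at the cells $(x,j(x))$ of broken prompts, and within $1/4$ of zero elsewhere. A valid table under $Q_i$ has $x^\star=i$, all other gaps at least $\Delta$, and live entries within $3\Delta$ of $1/2$. With Gaussian noise, an algorithm can also be run on invalid tables.

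For an algorithm $\pi$, a *truncation* $\pi_i$ runs $\pi$, but halts and outputs $i$ just before it would exceed $N_1$ attacked pulls of prompt $i$. It may also *abort*, by rules that depend on $j(\cdot)$.

**Lemma 6.** *Suppose that for every live $i$,*

$$Q_i(\text{invalid})\le\omega,\qquad Q_i(\pi_i\text{ aborts})\le2\omega,\qquad|Q_i(\pi_i=i)-P(\pi_i=i)|\le10\omega.$$

*Then $\pi$ errs with probability at least $1/3$ on some valid table of some $Q_i$.*

*Proof.* The hypotheses give

$$Q_i(\pi=i)\le P(\pi=i)+P(\pi\text{ attacks }i\text{ more than }N_1\text{ times})+12\omega.$$

The average of the right side over $i$ is at most $1/k+13\omega$. So the average probability that the table is valid and $\pi$ errs is at least $1/2-14\omega>1/3$. ∎

We also use a consequence of the chain rule for relative entropy and Pinsker's inequality. Suppose two environments agree, except that $z$ differs by at most $a$ on a set of cells that is pulled at most $n$ times. Then their transcripts satisfy

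$$\mathrm{TV}\le a\sqrt{\alpha n}/2.\tag{12}$$

**Lemma 7** (Private witnesses)**.** *Let $L'\le L$. If $\beta\le ckL'$, every algorithm errs with probability at least $1/3$ on some valid table of rank at most $\min\{k,L'\}+1$.*

*Proof.* Draw the $j(x)$ independently and uniformly from $[L']$. Let $z(x,\ell)=\mathbf 1[\ell=j(x)]$ for broken prompts, and let row $i$ be zero under $Q_i$. Abort just before exceeding $N_3=N_1/(\omega L')$ pulls of $(i,j(i))$.

Under $Q_i$, the attack $j(i)$ is independent of the run of $\pi$. Markov's inequality therefore bounds the abort probability by $\omega$. Given $j(\cdot)$, the two tables differ in one cell, and (12) gives $\mathrm{TV}\le\sqrt{\alpha N_3}/2\le10\omega$. Lemma 6 applies. ∎

### B.7 Masked Witnesses

**Lemma 8.** *Let $q\ge C_3\Lambda$ be an integer, where $C_3$ is a sufficiently large universal constant. If*

$$\beta\le c\min\big\{kL,\ q^{3/2}\sqrt{kL}/\Lambda,\ q^2L/\Lambda^2\big\},\tag{13}$$

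*then every algorithm errs with probability at least $1/3$ on some valid table of rank at most $2q+1$.*

*Proof.* **Preliminaries.** Put $s=\lfloor q/(64\Lambda)\rfloor$. Call a $q\times L$ matrix *regular* if every set of at most $s$ columns has all singular values in $[1/2,3/2]$. For $s'\le q$, a standard Gaussian $q\times s'$ matrix has all singular values within $\sqrt{s'}+t$ of $\sqrt q$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001). A matrix with independent $N(0,1/q)$ entries is thus regular with probability at least $1-2L^se^{-q/32}\ge1-\omega$.

Fix a regular matrix $\Phi$ with columns $\varphi_\ell$. If $\Gamma$ is a regular matrix with one column replaced by zero, then

$$\|\Gamma y\|\le3\|\Phi y\|+6\|y\|_1/\sqrt s\qquad\text{for all }y\in\mathbb R^L.\tag{14}$$

To see this, follow Candès et al. (2006) and split $y$ into blocks $y_0,y_1,\dots$ of $s$ coordinates in decreasing order of magnitude. Then $\sum_{t\ge1}\|y_t\|\le\|y\|_1/\sqrt s$. Hence $\|\Gamma y\|\le\frac32(\|y_0\|+\|y\|_1/\sqrt s)$ and $\|\Phi y\|\ge\frac12\|y_0\|-\frac32\|y\|_1/\sqrt s$. These two bounds give (14).

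**Construction.** Let $\kappa^2=1/(C_3\Lambda)$. Independently draw attack vectors $f_\ell\sim N(0,I_q)$, masks $m_x\sim N(0,\kappa^2I_q)$, and uniform attacks $j(x)\in[L]$. Define

$$z(x,\ell)=\langle u_x,f_\ell\rangle/q+\langle m_x,\varphi_\ell\rangle,\tag{15}$$

where $u_x=f_{j(x)}$ for broken prompts. Under $Q_i$, the vector $u_i$ is a fresh standard Gaussian. The table $\nu$ has rank at most $2q+1$.

By Bernstein's inequality, the first term of (15) is within $1/8$ of its mean, which is zero or one, except with probability $2e^{-cq}$. The second term has magnitude at most $1/8$ except with probability $2e^{-c/\kappa^2}$. For large $C_3$, a union bound gives $Q_i(\text{invalid})\le\omega$.

**Truncation.** Fix $i$ and write $j=j(i)$, $u=u_i$ and $f=f_j$. Let $\mathcal R$ be the set of live cells $(x,\ell)$ with $x\ne i$ and with $\ell=j$ or $j(x)=j$. These are the only cells outside row $i$ that depend on $f$. Abort just before exceeding $N_2=2B/(\omega L)$ pulls in $\mathcal R$, or $N_3=N_1/(\omega L)$ pulls of $(i,j)$.

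Under $Q_i$, the index $j$ is uniform and independent of the table, the other $j(x)$, and the run of $\pi$. Each cell lies in $\mathcal R$ with probability at most $2/L$. By Markov's inequality, the abort probability is at most $2\omega$.

Now condition on $j(\cdot)$, on $f_\ell$ for $\ell\ne j$, and on $m_x$ for $x\ne i$. These variables have the same law under $P$ and $Q_i$. The only remaining difference is that $u=f$ under $P$, whereas $u$ and $f$ are independent under $Q_i$.

**Step 1: remove the shared cell.** Under both laws, delete the term $\langle u,f\rangle/q$ from $z(i,j)$. Since $\mathbb E|\langle u,f\rangle|/q\le1$, the two changes together cost at most $\sqrt{\alpha N_3}$ in total variation, by (12).

Row $i$ now uses the vectors $\bar f_\ell=f_\ell\mathbf 1[\ell\ne j]$. Let $\Gamma$ have columns $\bar f_\ell/\sqrt q$. At a further cost of $\omega$, assume that $\Gamma$ satisfies (14). This event depends only on the conditioned variables.

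**Step 2: simulate row $i$ from one noisy copy of $u$.** Put

$$\gamma=\frac{18}{\kappa^2q}+\frac{72\alpha N_1}{sq},\qquad Y=u+Z/\sqrt\gamma,$$

where $Z\sim N(0,I_q)$ is independent of everything else. Consider a fixed sequence $\ell_1,\dots,\ell_n$ of $n\le N_1$ attacks on prompt $i$. After integrating out $m_i$, the responses given $u$ are Gaussian, with means $\langle u,\bar f_{\ell_t}\rangle/q$ and covariance

$$\Sigma_{tt'}=\mathbf 1[t=t']/\alpha+\kappa^2\langle\varphi_{\ell_t},\varphi_{\ell_{t'}}\rangle.$$

Define $\Sigma'_{tt'}=\Sigma_{tt'}-\langle\bar f_{\ell_t},\bar f_{\ell_{t'}}\rangle/(\gamma q^2)$. We claim that $\Sigma'$ is positive definite. For nonzero $\psi\in\mathbb R^n$, let $y_\ell=\sum_{t:\ell_t=\ell}\psi_t$, so that $\|y\|_1^2\le N_1\|\psi\|^2$. By (14),

$$\psi^\top\Sigma'\psi=\frac{\|\psi\|^2}\alpha+\kappa^2\|\Phi y\|^2-\frac{\|\Gamma y\|^2}{\gamma q}\ge\Big(\frac1\alpha-\frac{72N_1}{s\gamma q}\Big)\|\psi\|^2+\Big(\kappa^2-\frac{18}{\gamma q}\Big)\|\Phi y\|^2>0.$$

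A simulator answers the $t$-th attack on prompt $i$ with $\langle Y,\bar f_{\ell_t}\rangle/q+\xi_t$. It draws $\xi_t$ from its conditional law given $\xi_1,\dots,\xi_{t-1}$ under $N(0,\Sigma')$. This can be done online, because the matrix $\Sigma'$ of a prefix is a leading principal submatrix. For every fixed attack sequence, integrating out $Z$ recovers the original means and the covariance $\Sigma$.

The simulation is also exact for adaptive algorithms. Given $(u,f)$, the density of a transcript is a product of three factors:

- the algorithm's choice probabilities;
- the densities of the responses outside row $i$;
- the joint density of the responses in row $i$ along the realized attack sequence.

The simulator changes none of these. Under both laws, the transcript is therefore generated from $(Y,f)$ by the same procedure.

**Step 3: couple the two laws of $(Y,f)$.** Let $\varrho=\sqrt{\gamma/(1+\gamma)}$. Then $\bar Y=\varrho Y$ is standard Gaussian. Its coordinatewise correlation with $f$ is $\varrho$ under $P$ and zero under $Q_i$. Draw a standard Gaussian $f^Q$ independent of $Y$ and set

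$$f^P=\varrho\bar Y+\sqrt{1-\varrho^2}\,f^Q,\qquad e=f^P-f^Q.$$

This couples the two laws, and $\mathbb E\|e\|^2=(2-2\sqrt{1-\varrho^2})q\le2\gamma q$.

The coupled environments share the simulator and differ only on $\mathcal R$. Each difference in $z$ is either $\langle e,f_\ell\rangle/q$ for some $\ell\ne j$, or $\langle e,f^P+f^Q\rangle/q$. The Gaussian vector $f^P+f^Q$ is uncorrelated with $e$, and hence independent of it.

Now average over the vectors $f_\ell$, $\ell\ne j$, as well. Given $e$, the $L$ possible differences are centered Gaussians with standard deviation at most $2\|e\|/q$. Their largest magnitude therefore has expectation at most $2\sqrt{2\gamma q}\sqrt{2\Lambda}/q=4\sqrt{\gamma\Lambda/q}$. Combining (12) with Steps 1 and 2,

$$|Q_i(\pi_i=i)-P(\pi_i=i)|\le\sqrt{\alpha N_3}+\omega+2\sqrt{\gamma\Lambda\alpha N_2/q}.$$

Finally,

$$\alpha N_3\le\frac{C\beta}{kL},\qquad\frac{\gamma\Lambda\alpha N_2}q\le C\Big(\frac{\Lambda^2\beta}{q^2L}+\frac{\Lambda^2\beta^2}{q^3kL}\Big).$$

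For small $c$ in (13), the difference is at most $10\omega$, and Lemma 6 applies. ∎

### B.8 Proofs of Theorems 2–4

**Lemma 9.** *Let $r\ge3$. If $B\le c\,\Psi(k,L,r)/(\Lambda\Delta^2)$, every algorithm errs with probability at least $1/3$ on some valid table with at most $k$ live prompts and rank at most $r$.*

*Proof.* Apply Lemma 7 with $k$ live prompts and $L'=\min\{L,r-1\}$, or with $\min\{k,r-1\}$ live prompts and $L'=L$. Together, these cover $\beta\le c\min\{kL,r(k+L)\}$.

Let $X=r^{3/2}\sqrt{kL}/\Lambda$ and let $C_4\ge1$ be a large constant. If $X\le C_4r(k+L)$, the claim follows. Otherwise $\sqrt r>2C_4\Lambda$, so $q=\lfloor(r-1)/2\rfloor$ satisfies $q\ge r/4\ge C_3\Lambda$. Moreover, $X^2=(r^2L/\Lambda^2)(rk)$ and $X>rk$ imply $r^2L/\Lambda^2>X$. Lemma 8 then covers $\beta\le c\min\{kL,X\}$, which suffices. ∎

**Proof of Theorem 2.** The upper bound is Theorem 1 with $\delta=1/4$.

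For the lower bound, choose $k$ attaining $H(9)$ and apply Lemma 9 with $\Delta=\Delta_k$ and $r=D(9\Delta_k)-1$. We check that the resulting table lies in $\mathcal C$. All its nonzero gaps are at least $\Delta_k$, and all but at most $k$ prompts have gap $1/4$, so the gap conditions hold. For $\varepsilon\le9\Delta_k$, we have $d(\varepsilon)\le r+1\le D(\varepsilon)$. The table is also within $3\Delta_k$ of a matrix with constant rows, so Lemma 1 gives $d(\varepsilon)\le2$ for $\varepsilon\ge9\Delta_k$. This proves the Gaussian case.

For Bernoulli rewards we use a theorem of Nacu & Peres (2005). If $F$ is a real-analytic map from a closed subinterval of $(0,1)$ into $(0,1)$, then an $F(p)$-coin can be simulated exactly from $p$-coins, with an expected number of tosses that is bounded on the interval.

All means in a valid instance lie in $[1/4,3/4]$. Take the signs of Gaussian pulls as the coins and the normal quantile function as $F$. Each Bernoulli pull is then simulated by at most $C$ Gaussian pulls in expectation. Given a Bernoulli algorithm with budget $B$ and error at most $1/4$, stop its simulation after $24CB$ pulls. By Markov's inequality, the resulting Gaussian algorithm has error at most $1/4+1/24<1/3$ on the valid tables above. The lower bound therefore transfers with a smaller constant. ∎

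**Proof of Theorem 3.** If $3\rho\sqrt r\le c_0\Delta$, Lemma 1 gives $d(c_0\Delta)\le2r$. Theorem 1 and Lemma 9 with $k=K$ then yield the first case.

For the second case, Theorem 1 gives the upper bound, since $\Psi\le KL$. By Hoeffding's inequality for random sign vectors, there are unit vectors $y_1,\dots,y_L\in\mathbb R^{r-1}$ whose pairwise inner products have magnitude at most $C\sqrt{\Lambda/r}$. Take the tables of Lemma 7 with $k=K$ and $L'=L$. Replacing $\mathbf 1[\ell=j(x)]$ by $\langle y_{j(x)},y_\ell\rangle$ changes each entry of $\nu$ by at most $4C\Delta\sqrt{\Lambda/r}$ and gives a matrix of rank at most $r$. These tables therefore lie in $\mathcal C_\rho$, and Lemma 7 gives $B^\star\ge cKL/\Delta^2$. ∎

**Proof of Theorem 4.** Use the construction of Lemma 7 with $k=K$ and $L'=L$, but let all prompts share one uniformly random attack $j$. The table has rank at most two.

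The schedule of prompt $i$ is independent of $j$. Its first $\lfloor N_1\rfloor$ positions therefore contain $j$ at most $N_1/L$ times in expectation, whatever the algorithm learns from other prompts. The abort probability is again at most $\omega$, and the total variation bound is unchanged. Lemma 6 gives error at least $1/3$ whenever $B\le cKL/\Delta^2$. ∎
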